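\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Rad}{\mathfrak{R}}
\newcommand{\Rloc}{\mathfrak{R}_{n,\mathrm{loc}}}
\newcommand{\CALM}{\textsc{Calm}}
\newcommand{\argmin}{\operatornamewithlimits{arg\,min}}

\title{A Short Proof of a Corrected Risk Bound for\\ Calibrated Alignment Under Covariate Mismatch}
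\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\CALM{} estimates conditional average treatment effects (CATEs) in a randomized trial with the help of an observational study that records different covariates. Its main theorem bounds the excess risk by sufficiency and alignment errors and by squared Rademacher complexities. We show that this statement needs repair. If its constant may depend on the sample size, the bound is immediate. If not, it is false, for \CALM{} and for every other estimator. We then give a short proof of a corrected bound, which uses the localized complexity and accounts for the penalty. It has leading constant one for convex problems and needs none of the four nuisance terms of the original. For constrained least squares over a convex finite-dimensional class, it gives the original inequality as printed. The proof rests on one elementary lemma, which replaces observations by random signs one at a time. This lemma does the work of Talagrand's inequality, symmetrization and contraction together.
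\end{abstract}

\section{Introduction}\label{sec:intro}

A randomized controlled trial (RCT) identifies the CATE but is usually too small to estimate it well. An observational study (OS) is larger, but may be confounded and may record other variables. The \CALM{} procedure of \citet{asiaee2026calm} maps both sources into a common embedding, fits outcome models on the OS, calibrates them on the trial, and finishes with a least-squares regression of pseudo-outcomes. Their Theorem~1, recalled as \eqref{eq:original} below, is a high-probability bound on its risk. Our aim is a simple proof of that bound.

\textbf{The obstacle in the statement.}\
The theorem contains the \emph{square} of the global Rademacher complexity, multiplied by an unspecified constant $C$. If $C$ may grow with the trial size, boundedness proves the theorem in one line. The rates that its authors derive from it require a $C$ that does not grow, and in that sense the theorem is false. The squared complexity can be of order $1/n$ in a problem where no estimator has risk much below $1/\sqrt n$.

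\textbf{Only the last stage needs analysis.}\
The original proof tracks errors through all four stages of \CALM{}. However, the pseudo-outcome has the correct conditional mean whatever the earlier stages return. Once we condition on them, what remains is one bounded regression problem.

\textbf{Our contribution: a replacement argument.}\
Fast rates for bounded regression are usually derived from several substantial tools. We obtain them from a single induction over the observations. Our contributions are:
\begin{enumerate}
\item \textbf{A corrected bound with a short proof.} Theorem~\ref{thm:main} covers arbitrary bounded classes and nonnegative penalties. Its proof, including Lemma~\ref{lem:replace}, uses no probabilistic inequality beyond those of Jensen and Markov.
\item \textbf{Recovery of the original form.} Corollary~\ref{cor:original} gives the original inequality with the complexity localized, or with its first power in place of its square, or exactly as printed in finite dimension.
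\item \textbf{Counterexamples.} Section~\ref{sec:necessity} shows that the printed bound fails in general, and that each of our changes is needed.
\end{enumerate}

\textbf{Relation to the original theorem.}\
We do not prove the printed statement in full generality with a constant independent of the sample size, because Proposition~\ref{prop:lower} refutes it. Our statement departs from it in three ways: the complexity is localized, the Stage~4 penalty appears in the bound, and nonconvex problems have a leading constant slightly above one. In other respects it is stronger, since it drops three of the four numbered assumptions and all four nuisance terms.

\section{Related Work}\label{sec:related}

The proof in \citet{asiaee2026calm} imports its regression step from Theorem~6 of \citet{asiaee2025improving}. That result, as summarized in Section~1.2 of the latter paper, contains the first power of the Rademacher complexity. The square appears when it is quoted.

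Bounds like our Theorem~\ref{thm:main} are classical in regression, and our contribution to them is the proof. The standard route \citep{bartlett2005local,koltchinskii2006local} combines the concentration inequality of \citet{talagrand1996new} and \citet{bousquet2002bennett} with symmetrization, contraction \citep{ledoux1991probability}, and peeling or rescaling. See \citet{vanderlaan2026guide} for a recent account. Offset complexities \citep{liang2015learning} give a second route. Its exponential-tail version \citep{kanade2022exponential} replaces Talagrand's inequality by an exponential Efron--Stein inequality, after a reduction to a multiplier process. We use none of these results. We do borrow rescaling in a star-shaped class from \citet{bartlett2005local}, and the split into quadratic and multiplier parts from \citet{mendelson2015learning}.

Up to constants, Lemma~\ref{lem:replace} follows from Bousquet's inequality, symmetrization and contraction. We have not seen our direct proof elsewhere, but its ingredients have precedents. Exchanging one variable at a time is Lindeberg's method. Induction over coordinates also underlies the contraction principle and the concentration arguments of \citet{maurey1991deviation} and Talagrand. Comparison with a leave-one-out maximizer is used by Bousquet and in the martingale approach of \citet{marchina2021concentration}. \citet{panchenko2003symmetrization} gave an earlier short proof of Talagrand's inequality, which relies on concentration on the discrete cube.

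Our main counterexample is a random-sign construction of the kind used for individual lower bounds \citep[Chapter~7]{devroye1996probabilistic}. The failure of fast rates for nonconvex classes is well known \citep{lee1998importance,mendelson2008lower}.

\section{Problem Setup and Background}\label{sec:setup}

\subsection{Notation and Data Structure}

The trial has $n^r$ i.i.d.\ units $(X,A,Y)$, with covariates $X$, treatment $A\in\{-1,1\}$ and known propensities $\pi_a(X)$. The OS has $n^o$ units. With potential outcomes $Y(a)$, put $\mu_a(x)=\E[Y(a)\mid X=x]$ in the trial. The target is $\tau=\mu_1-\mu_{-1}$. We write $\|\cdot\|$ for the $L_2$ norm under the trial law of $X$, and
\[
\Delta_2^2(f,\tau)=\|f-\tau\|^2,\qquad
\Delta_2^2(\cF,\tau)=\inf_{f\in\cF}\|f-\tau\|^2,\qquad
\Rad_n(\cF)=\E_\sigma\sup_{f\in\cF}\frac1n\sum_{i=1}^n\sigma_if(X_i),
\]
where the $\sigma_i$ are independent fair signs.

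\subsection{The \CALM{} Pipeline}

Stage~1 fits an encoder $\hat\phi^o$ and outcome models $\hat\mu^o_a\in\cM^o_a$ on the OS. Stage~2 fits an encoder $\hat\phi^r$ and discrepancies $\hat\delta_a\in\cD_a$ on part of the trial, giving $\hat\mu^{\mathrm{cal}}_a=(\hat\mu^o_a+\hat\delta_a)\circ\hat\phi^r$. Stage~3 forms
\[
\hat m=\sum_a\pi_{-a}\hat\mu^{\mathrm{cal}}_a,\qquad
\tilde\tau=\sum_a a\,\hat\mu^{\mathrm{cal}}_a,\qquad
\psi=\frac{A\{Y-\hat m(X)\}}{\pi_A(X)}.
\]
Stage~4 uses $n$ further trial units, with empirical measure $P_n$, and returns $\hat\tau=\tilde\tau+\hat\delta$, where
\begin{equation}\label{eq:stage4}
\hat\delta\in\argmin_{d\in\cD}\;P_n(\psi-\tilde\tau-d)^2+\cP(d).
\end{equation}
The final class is $\cF=\tilde\tau+\cD$. Under $K$-fold cross-fitting, each fold serves once as the Stage~4 sample and the $K$ estimates are averaged, as in \citet{asiaee2025improving}.

\subsection{The Original Bound}

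Theorem~1 of \citet{asiaee2026calm} assumes a valid trial, bounded envelopes, and penalized empirical risk minimization with sample splitting or cross-fitting. It also makes three assumptions on the embedding:
\begin{itemize}
\item in each source, the outcome means are within $\epsilon_{\mathrm{suff}}$ in $L_2$ of functions of the embedding, which for the OS lie in $\cM^o_a$;
\item the trial and OS versions of these functions differ by an element of $\cD_a$;
\item the OS functions and the differences are $L_\mu$- and $L_\delta$-Lipschitz, and the two encoders are at $L_2$ distance $r_\phi<\infty$ on the trial population.
\end{itemize}
It asserts that for each $\gamma\in(0,1)$ there is a $C>0$ such that, with probability at least $1-\gamma$,
\begin{multline}\label{eq:original}
\Delta_2^2(\hat\tau,\tau)\le\Delta_2^2(\cF,\tau)+C\frac{\log(1/\gamma)}{n^r}
+C\Bigl[\epsilon_{\mathrm{suff}}^2+(L_\mu+L_\delta)^2r_\phi^2\\
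+\sum_a\Rad_{n^o}^2(\cM^o_a)+\sum_a\Rad_{n^r}^2(\cD_a)+\Rad_{n^r}^2(\cF)\Bigr].
\end{multline}
If $|\hat\tau-\tau|\le B$, this holds surely with $C=B^2n^r/\log(1/\gamma)$. That choice proves the literal statement but says nothing about the estimator. From now on, constants may not depend on the sample sizes.

\section{The Replacement Argument}\label{sec:method}

\subsection{Core Idea: From Observations to Signs}

We must bound an exponential moment of the supremum of an empirical process by a Rademacher average. The usual proofs first concentrate the supremum around its mean, then symmetrize, and then contract. We perform all three operations on one observation, where each takes a line. The resulting bound is linear in the Rademacher term, so it survives averaging over the other observations and can be iterated.

\begin{lemma}[Replacement]\label{lem:replace}
Let $W,W_1,\dots,W_n$ be i.i.d., and let $\sigma,\sigma_1,\dots,\sigma_n$ be fair signs, independent of each other and of the $W$'s. Let $(g_t,h_t)_{t\in T}$ be a countable, uniformly bounded family of measurable functions, and put $\bar g_t=g_t-\E g_t(W)$. Suppose that for all $s,t\in T$,
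\[
|g_t-g_s|\le|h_t-h_s|,\qquad \bar g_t\le1,\qquad \E\,\bar g_t(W)^2\le v .
\]
Then
\[
\log\E\exp\Bigl(\sup_t\sum_{i=1}^n\bar g_t(W_i)\Bigr)\le nv+12\,\E\sup_t\sum_{i=1}^n\sigma_ih_t(W_i).
\]
\end{lemma}

\subsection{Assumptions}

We keep only the trial, splitting and envelope conditions of the original theorem.

\begin{assumption}[Valid trial]\label{as:rct}
We have $Y=Y(A)$, the treatment is independent of the potential outcomes given $X$, and $\pi_a(X)\ge\rho>0$ for both arms.
\end{assumption}

\begin{assumption}[Splitting and envelopes]\label{as:split}
The Stage~4 sample is independent of $\hat m$, $\tilde\tau$ and the penalty $\cP:\cD\to[0,\infty)$. There is a constant $B\ge1$ such that $|\psi|\le B/2$ and $|f|\le B/2$ for all $f\in\cF$.
\end{assumption}

If $|Y|$, $|\hat\mu^{\mathrm{cal}}_a|$ and the functions in $\cD$ are bounded by $b\ge1$, then $B=4b/\rho$ works. For measurability, we assume as usual that $\hat\delta$ is measurable and that every function in $\cD$ is a pointwise limit of a sequence from one countable subclass.

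\section{Theoretical Analysis}\label{sec:theory}

This section states the corrected bound, compares it with \eqref{eq:original}, and shows why the corrections are needed. The proofs of the numbered results are in Appendix~\ref{app:proofs}.

\subsection{Risk Bound for \CALM}

The localized complexity of $\cF$ is its usual critical radius. Put
\[
\cG(r)=\bigl\{h=\alpha(d-d'):\ d,d'\in\cD,\ \alpha\in[0,1],\ \|h\|\le r\bigr\},\qquad w(r)=\E\,\Rad_n(\cG(r)),
\]
and define $\Rloc(\cF)=\inf\{r>0:w(r)\le r^2\}$. It does not depend on $\tilde\tau$. The penalized risk and its best value are
\[
J(d)=\Delta_2^2(\tilde\tau+d,\tau)+\cP(d),\qquad J_*=\inf_{d\in\cD}J(d).
\]

\begin{theorem}[Corrected risk bound]\label{thm:main}
Let Assumptions~\ref{as:rct} and~\ref{as:split} hold. Put $\kappa=0$ if $\cD$ and $\cP$ are convex, and $\kappa=1$ otherwise. For all $\gamma\in(0,1)$ and $\eta\in(0,1/4]$, with probability at least $1-\gamma$,
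\begin{equation}\label{eq:main}
\Delta_2^2(\hat\tau,\tau)\le(1+8\kappa\eta)\,J_*+\frac{c_0B^2}{\eta}\Bigl[\Rloc^2(\cF)+\frac{\log(1/\gamma)}{n}\Bigr],
\end{equation}
where $c_0=5\cdot144^2$. Under $K$-fold cross-fitting with folds of size $n$, the same bound holds with $\log(K/\gamma)$ in place of $\log(1/\gamma)$ and with $J_*$ averaged over the folds.
\end{theorem}

\textbf{Interpretation.}\
The sufficiency gap, the alignment error and the complexities of Stages~1 and~2 do not appear. They are nonnegative, so adding them back only weakens the bound. The earlier stages act through the envelope and through $J_*$, which is small when a cheap correction takes $\tilde\tau$ close to $\tau$. We have not tried to optimize $c_0$.

\subsection{Comparison with the Original Bound}

\begin{corollary}[Recovering the original form]\label{cor:original}
In Theorem~\ref{thm:main}, let Stage~4 be regularized by its constraint set, so that $\cP=0$. Suppose that $\cD$ is convex or that $\Delta_2^2(\cF,\tau)=0$. Then, with probability at least $1-\gamma$,
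\begin{equation}\label{eq:sharp}
\Delta_2^2(\hat\tau,\tau)\le\Delta_2^2(\cF,\tau)+4c_0B^2\Bigl[\Rloc^2(\cF)+\frac{\log(1/\gamma)}{n}\Bigr].
\end{equation}
Moreover:
\begin{enumerate}
\item $\Rloc^2(\cF)\le2\,\E\,\Rad_n(\cF)$.
\item If $\cD$ spans a space of dimension $p<\infty$, then $\Rloc^2(\cF)\le p/n$. If also $n\ge n^r/K$, then \eqref{eq:original} holds as printed, with $C=4c_0B^2K\{1+p/\log(1/\gamma)\}$.
\end{enumerate}
\end{corollary}

Thus, for these problems and a fixed splitting fraction, \eqref{eq:original} is true once its last complexity is localized. Part~2 covers the constrained form of the LASSO on bounded covariates. The LASSO is the Stage~4 learner in both the linear and the neural versions of \CALM{}.

\subsection{Necessity of the Corrections}\label{sec:necessity}

\begin{proposition}[The squared global complexity is too small]\label{prop:lower}
There are convex, uniformly bounded classes $\cM^o_a,\cD_a,\cD$ with the following property. For every sequence of estimators $\hat\tau$, there is one pair of trial and OS distributions, independent of the sample sizes and satisfying the assumptions of \eqref{eq:original}, such that
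\[
\epsilon_{\mathrm{suff}}=r_\phi=\Rad_{n^o}(\cM^o_a)=\Delta_2^2(\cF,\tau)=0,\qquad
\E\,\Rad_m(\cD_a)\le\E\,\Rad_m(\cF)\le\frac{6}{\sqrt m}\quad\text{for all }m,
\]
and yet
\[
\limsup_{n^r\to\infty}\;\prob\Bigl(\Delta_2^2(\hat\tau,\tau)\ge\frac1{16\sqrt{n^r}\,\log^2n^r}\Bigr)\ge\frac1{16}.
\]
\end{proposition}

For any fixed $C$, the right side of \eqref{eq:original} is here $O_{\prob}(1/n^r)$. So \eqref{eq:original} fails at $\gamma=1/20$, even if $C$ depends on the distributions and the classes. No choice of penalties or folds can rescue it. The same example rules out every power of $\Rad_{n^r}(\cF)$ greater than one, so the exponent in Corollary~\ref{cor:original}(1) is the best possible.

The other two corrections are needed even after localization. In both examples below, the covariates are constant, treatment is a fair coin, OS outcomes are zero, $\cM^o_a=\{0\}$, and the sample is split in fixed proportions.

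\textbf{The penalty must appear.}\
Let $Y(a)=a/2$ in the trial, $\cD_a=[-\frac12,\frac12]$ and $\cD=[-1,1]$. Use the penalty $d^2$ in Stages~2 and~4. Once both arms occur in Stage~2, we have $\hat\delta_a=a/4$, $\hat m=0$, $\tilde\tau=1/2$ and $\psi=1$. Hence $\hat\tau=3/4$ while $\tau=1$. The risk stays at $1/16$, whereas the right sides of \eqref{eq:original} and \eqref{eq:sharp} are $O(1/n)$.

\textbf{Leading constant one fails without convexity.}\
Let $\cD_a=\{0\}$, $\cD=\{-1,1\}$ and $\cP=0$. Let $Y(a)=a\zeta/2$, where $\zeta$ is a sign with mean $n^{-1/2}$. Then $\psi=\zeta$ and $\epsilon_{\mathrm{suff}}^2=1/(4n)$. By the central limit theorem, Stage~4 selects $-1$ with probability tending to $\prob(N(0,1)<-1)>0.15$. Its risk then exceeds $\Delta_2^2(\cF,\tau)$ by $4/\sqrt n$. All remainder terms in \eqref{eq:original} and \eqref{eq:sharp} are $O(1/n)$, so neither holds with a constant depending only on the classes, $B$ and $\gamma$.

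\section{Conclusion}

The risk bound for \CALM{} cannot hold in general with squared global Rademacher complexities. With the complexity localized and the penalty accounted for, it follows from the unbiasedness of the pseudo-outcome and one elementary lemma, and it needs no assumption on the embedding. Neither the original bound nor ours measures the variance reduction from a good augmentation, since the coefficient of the final complexity term is set by the envelope.

\appendix

\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
By monotone convergence we may take $T$ finite.

\emph{Step 1 (One observation).}
Fix numbers $u_t\le0$ with $u_s=0$ for some $s$, and put $V=\max_t\{u_t+\bar g_t(W)\}$. We claim that
\begin{equation}\label{eq:one}
\E e^V\le1+v+\E\max_t\{u_t+12\sigma h_t(W)\}.
\end{equation}
We have $\bar g_s(W)\le V\le1$, and the exponential has slope at most $3$ on $(-\infty,1]$. So $e^V\le e^{\bar g_s(W)}+3\{V-\bar g_s(W)\}$. The first term has mean at most $1+v$, because $e^y\le1+y+y^2$ for $y\le1$.

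For the second term, put $D_t=h_t(W)-h_s(W)$ and $N=\max_t\{u_t+2|D_t|\}$. Then
\[
V-\bar g_s(W)\le\max_t\{u_t+|D_t|+\E|D_t|\}\le\tfrac12(N+\E N).
\]
Now $N$ is the larger of the two numbers $\max_t\{u_t\pm2D_t\}$. Both are nonnegative (take $t=s$), so $N$ is at most their sum. Therefore
\[
3\,\E\{V-\bar g_s(W)\}\le3\,\E N\le6\,\E\max_t\{u_t+2\sigma D_t\}\le\E\max_t\{u_t+12\sigma D_t\},
\]
where the last step uses $6u_t\le u_t$. Since $\E\,\sigma h_s(W)=0$, this proves \eqref{eq:one}.

\emph{Step 2 (Iteration).}
Let $\E_k$ denote expectation given $W_1,\dots,W_k$, and put
\[
\Phi_k=\E_k\max_t\Bigl\{\sum_{i\le k}\bar g_t(W_i)+12\sum_{i>k}\sigma_ih_t(W_i)\Bigr\}.
\]
Fix $k\ge1$. Let $U_t$ be the expression in braces without its $k$th term, and let $M=\max_tU_t$ and $u_t=U_t-M$. These variables do not involve $(W_k,\sigma_k)$, so $m:=\E_kM=\E_{k-1}M$. Apply Jensen's inequality, and then apply \eqref{eq:one} conditionally on everything except $(W_k,\sigma_k)$:
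\begin{align*}
\E_{k-1}e^{\Phi_k-m}&\le\E_{k-1}\exp\max_t\{u_t+\bar g_t(W_k)\}\\
&\le1+v+\E_{k-1}\max_t\{u_t+12\sigma_kh_t(W_k)\}\\
&=1+v+\Phi_{k-1}-m\;\le\;e^{v+\Phi_{k-1}-m}.
\end{align*}
Cancel $e^{-m}$ and take expectations to get $\E e^{\Phi_k}\le e^v\,\E e^{\Phi_{k-1}}$. Hence $\E e^{\Phi_n}\le e^{nv+\Phi_0}$, which is the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition on $\hat m$, $\tilde\tau$ and $\cP$, and write $P$ for expectation over a fresh trial unit. By Assumption~\ref{as:rct},
\[
\E[\psi\mid X]=\sum_aa\{\mu_a(X)-\hat m(X)\}=\tau(X).
\]
Put $R=\Rloc(\cF)$, $x=\log(1/\gamma)$ and
\[
r=\frac{144B}{\eta}\sqrt{R^2+x/n},\qquad \lambda=\frac{\eta}{24B^2}.
\]
Fix $d_*\in\cD$ with $J(d_*)\le J_*+\eta r^2$, and put $\xi=\psi-\tilde\tau-d_*$, so that $|\xi|\le B$.

\emph{Step 1 (Deviations at radius $r$).}
For $0<r'\le r$ we have $(r'/r)\,\cG(r)\subseteq\cG(r')$, so $w(r)\le(r/r')\,w(r')$. Since $r>R$, we may let $r'$ tend to $R$ through values with $w(r')\le r'^2$. This gives $w(r)\le rR$. Define
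\[
S_1=\sup_{h\in\cG(r)}(P_n-P)(-h^2),\qquad S_2=\sup_{h\in\cG(r)}(P_n-P)(2\xi h).
\]
Both are nonnegative, as $0\in\cG(r)$.

Every $h\in\cG(r)$ takes values in $[-B,B]$. On that interval the maps $y\mapsto-y^2$ and $y\mapsto2\xi y$ are $2B$-Lipschitz and vanish at $0$. So Lemma~\ref{lem:replace} applies to the pairs $(-\lambda h^2,\,2B\lambda h)$ and to the pairs $(2\lambda\xi h,\,2B\lambda h)$. Indeed, the centered functions are at most $4B^2\lambda\le1$, and we may take $v=4\lambda^2B^2r^2$. For $j=1,2$ we get
\[
\E e^{\lambda nS_j}\le\exp\bigl\{\lambda n\,(4\lambda B^2r^2+24BrR)\bigr\}.
\]
By convexity, the same bound holds with $(S_1+S_2)/2$ in place of $S_j$. Markov's inequality gives, with probability at least $1-\gamma$,
\begin{equation}\label{eq:event}
\frac{S_1+S_2}2\le4\lambda B^2r^2+24BrR+\frac{x}{\lambda n}\le\frac{\eta r^2}2,
\end{equation}
because each of the three terms is at most $\eta r^2/6$.

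\emph{Step 2 (Rescaling).}
Work on the event \eqref{eq:event}. Put $H=\hat\delta-d_*$ and $\alpha=r/\max(r,\|H\|)$, so that $\alpha H\in\cG(r)$. The squared losses of $\hat\delta$ and $d_*$ differ by $H^2-2\xi H$. Since $\E[\psi\mid X]=\tau(X)$,
\[
J(\hat\delta)-J(d_*)=P(H^2-2\xi H)+\cP(\hat\delta)-\cP(d_*).
\]
By \eqref{eq:stage4}, the right side is nonpositive when $P$ is replaced by $P_n$. Hence
\begin{equation}\label{eq:basic}
J(\hat\delta)-J(d_*)\le(P-P_n)(H^2-2\xi H)\le\frac{S_1}{\alpha^2}+\frac{S_2}{\alpha}\le\frac{\eta r^2}{\alpha^2}\le\eta\,(r^2+\|H\|^2).
\end{equation}

\emph{Step 3 (Assembly).}
The parallelogram identity gives
\[
\|H\|^2=2J(\hat\delta)+2J(d_*)-4\Bigl\{\Bigl\|\tilde\tau+\frac{\hat\delta+d_*}2-\tau\Bigr\|^2+\frac{\cP(\hat\delta)+\cP(d_*)}2\Bigr\}.
\]
The expression in braces is always nonnegative, and it is at least $J_*$ when $\cD$ and $\cP$ are convex. So it is at least $(1-\kappa)J_*$. With $Q=J(\hat\delta)-J_*\ge0$, we obtain $\|H\|^2\le2Q+2\eta r^2+4\kappa J_*$. Substituting in \eqref{eq:basic} and using $\eta\le1/4$,
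\[
Q\le2\eta r^2+\eta\|H\|^2\le\tfrac12Q+\tfrac52\eta r^2+4\kappa\eta J_*.
\]
Thus $Q\le5\eta r^2+8\kappa\eta J_*$. Since $\Delta_2^2(\hat\tau,\tau)\le J(\hat\delta)$, this proves \eqref{eq:main}.

For cross-fitting, apply \eqref{eq:main} to each fold with $\gamma/K$ and take a union bound. By convexity, the risk of the average is at most the average of the risks.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:original}]
Here $J_*=\Delta_2^2(\cF,\tau)$ and $\kappa J_*=0$, so \eqref{eq:sharp} is \eqref{eq:main} with $\eta=1/4$.

For Part~1, note that $0\in\cD-\cD$, so the factor $\alpha\in[0,1]$ does not increase the supremum. Hence, for every $r$,
\[
w(r)\le\E\,\Rad_n(\cD-\cD)=2\,\E\,\Rad_n(\cD)=2\,\E\,\Rad_n(\cF).
\]

For Part~2, let $b_1,\dots,b_{p'}$, with $p'\le p$, be an $L_2$-orthonormal basis of the span of $\cD$. By the Cauchy--Schwarz and Jensen inequalities,
\[
w(r)\le r\Bigl\{\sum_j\E\Bigl(\frac1n\sum_i\sigma_ib_j(X_i)\Bigr)^2\Bigr\}^{1/2}\le r\sqrt{p/n}.
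\]
So $\Rloc^2(\cF)\le p/n$. The remainder in \eqref{eq:sharp} is then at most $C\log(1/\gamma)/n^r$ for the stated $C$, and the bracket in \eqref{eq:original} is nonnegative.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1 (The model).}
For $k\ge1$, put $n_k=4^kk^4$, and choose disjoint sets $I_k$ of $2^k$ positive integers. Give each $j\in I_k$ mass $p_j=1/n_k$. These masses sum to $\sum_k2^{-k}k^{-4}<1$, and we put the rest at $0$. Then
\[
\sum_j\sqrt{p_j}\le1+\sum_kk^{-2}<3.
\]
In both sources, let the shared covariate $X$ have this law, let any other covariates be constant, and let treatment be a fair coin. Both encoders are fixed and return $X$. OS outcomes are zero. In the trial, $Y(a)=a\,\theta(X)/2$ for a sequence of signs $\theta$, so that $\tau=\theta$.

Let $\cH$ be the class of $2$-Lipschitz functions from $\R$ to $[-1,1]$. By linear interpolation, it contains an extension of every $\theta$. Take $\cM^o_a=\{0\}$, $\cD_a=\frac12\cH$ and $\cD=2\cH$. The assumptions hold with $\epsilon_{\mathrm{suff}}=r_\phi=L_\mu=0$ and $L_\delta=1$. Whatever Stage~2 returns, $\tilde\tau\in\cH$. Hence $\tau-\tilde\tau\in\cD$ and $\Delta_2^2(\cF,\tau)=0$.

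If $N_j$ counts the occurrences of $j$ in a sample of size $m$, then
\[
\E\,\Rad_m(\cH)\le\frac1m\sum_j\E\Bigl|\sum_{i:X_i=j}\sigma_i\Bigr|\le\frac1m\sum_j\sqrt{\E N_j}\le\frac3{\sqrt m}.
\]
Finally, $\Rad_m(\cF)=2\Rad_m(\cH)$ and $\Rad_m(\cD_a)=\frac12\Rad_m(\cH)$.

\emph{Step 2 (Unseen signs).}
Draw the signs $\theta(j)$ independently and uniformly, and take $n^r=n_k$. Let $Q_k$ be the fraction of points $j\in I_k$ that do not occur in the trial and satisfy $\theta(j)\hat\tau(j)\le0$. Given all the data and any randomization used by $\hat\tau$, the sign at such an unseen point is still fair. Hence
\[
\E Q_k\ge\tfrac12(1-1/n_k)^{n_k}\ge\tfrac18.
\]
Since $Q_k\le1$, it follows that $\prob(Q_k\ge1/16)\ge1/16$. Each point counted by $Q_k$ has squared error at least $1$. So on this event,
\[
\Delta_2^2(\hat\tau,\tau)\ge\frac{2^k}{16\,n_k}=\frac1{16\,k^2\sqrt{n_k}}\ge\frac1{16\sqrt{n_k}\,\log^2n_k}.
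\]

\emph{Step 3 (Fixing the distribution).}
Put $q_k(\theta)=\prob(Q_k\ge1/16\mid\theta)$. By the reverse Fatou lemma,
\[
\E\limsup_kq_k(\theta)\ge\limsup_k\E\,q_k(\theta)\ge\frac1{16}.
\]
So some fixed $\theta$ has $\limsup_kq_k(\theta)\ge1/16$, as required.
\end{proof}

\end{document}
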